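# A coherence threshold for learning logical noise from syndrome data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local Pauli noise, polynomially many syndrome samples can determine an exponentially small logical error probability. We ask whether this remains true for general quantum noise. We allow an independent channel at each fault location, with all Pauli error rates of order $p$ and with off-diagonal terms of relative size $\kappa$, such as over-rotations by $\kappa\sqrt p/2$.

For Clifford circuits of bounded range, with sparse detectors and at least logarithmic distance, we prove that if $p$ and $\kappa$ are below constants, then polynomially many syndromes determine the whole logical instrument to relative precision. This covers quantum LDPC codes, bounded-depth circuits, and any number of Pauli-twirled rounds.

Conversely, for every $\kappa,\varepsilon>0$ we construct LDPC codes on which, at small $p$, single-qubit over-rotations imitate a Pauli model with exponentially smaller logical error probability. Estimating the logical error probability $p_L$ then takes $\Omega(p_L^{-(1-\varepsilon)})$ shots. For one layer of noise on codes of degree $\Delta$, the worst-case boundary between polynomial and exponential sample complexity lies at $\kappa=\Theta(1/\Delta)$.

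## I. Introduction

Observing a logical failure directly takes about $1/p_L$ shots, a number exponential in the code distance. Syndrome data offer a way around this cost. Wagner et al. [1] proved that syndrome statistics determine the logical channel of local Pauli noise. Zheng et al. [2] found the necessary and sufficient condition for this at the circuit level and gave efficient estimators. Xiao et al. [3] independently treated Clifford circuits and proved a polynomial sample bound for $p_L$ at relative precision.

All of these guarantees assume Pauli faults, and Ref. [2] leaves coherent errors open. The question matters because the method is already applied to hardware [3,4]. Takou and Brown [5] found numerically that detector error models fitted to syndromes capture coherent interference. Hines et al. [6] construct such models perturbatively from general Markovian noise. Neither work gives a relative error bound for exponentially rare events.

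Other work treats identifiability in a model with finitely many coherent parameters [7], or the invisibility of a global rotation sign [8], which does not affect $p_L$ under Pauli corrections. Threshold theorems for coherent noise [9] bound $p_L$ from above but do not estimate it.

We show that the answer depends on how coherent the noise is. Throughout, every local Pauli fault has a rate of order $p$. Comparable rates are also assumed in the heuristic analysis of $p_L$ in Ref. [2].

First, we prove that weakly coherent noise in a circuit of bounded range is equivalent, up to exponentially small relative error, to a detector error model. The mechanisms of this model have signed coefficients that decay exponentially with their size. The equivalence holds for every event, however rare. The proof is a cluster expansion in a convolution algebra, with a norm that measures relative changes of probabilities.

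Second, we learn this model with polynomially many syndromes and in polynomial time. One data set then predicts the failure probability of every decoder.

Third, we prove that a restriction on coherence is necessary. We hide the signs of single-qubit rotations in a classical LDPC code. The resulting device is exponentially hard to distinguish from a local Pauli device, yet it fails exponentially more often. A variant shows that our learnability condition has the optimal dependence on the degree of the code.

Section II states the results. Section III proves the structure theorem. Section IV proves the upper and lower bounds on sample complexity. The appendices contain the remaining proofs.

## II. Preliminary and main results

| Notation | Meaning |
|---|---|
| $n$, $d$ | Number of fault locations, and fault distance |
| $\mathcal A$, $\Gamma$ | Spacetime Pauli group, and group of fault classes |
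| $\sigma(a)$, $\bar a$ | Syndrome and logical action of a fault |
| $\Delta$, $r$, $\ell$ | Degree, range and detector sparsity of the circuit |
| $p$, $h$, $\kappa$ | Floor, spread and coherence of the noise |
| $J$ | Process matrix of the logical instrument |

### A. Preliminary

**Circuits.** As in Ref. [2], we consider a Clifford circuit with an encoded input and an ideal final syndrome measurement. Defer all measurements, compute the detectors, and undo the ideal logical gate. The ideal circuit then maps $|\psi\rangle$ to $|\psi\rangle\otimes|0\rangle\otimes|\text{junk}\rangle$. The second register holds the syndrome and is measured. The third is in a stabilizer state, holds any random outcomes, and is discarded.

Let $\mathcal A_i$ be the Pauli group of location $i$ modulo phases, with Hermitian representatives, and let $\mathcal A=\prod_{i=1}^n\mathcal A_i$. The weight $|a|$ counts the locations where $a_i\ne I$. Inserting the fault $a$ gives an isometry
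$$V_a=\omega(a)\,\bar a\otimes|\sigma(a)\rangle\otimes|\iota(a)\rangle .$$
Here $\omega(a)$ is a phase, $\bar a$ is a Hermitian logical Pauli operator, and the states $|\iota\rangle$ are orthonormal. The maps $\sigma$, $\iota$ and $a\mapsto\bar a$ are homomorphisms.

A fault $g$ is *null* if $\sigma(g)=0$ and $\iota(g)=0$. The distance $d$ is the least weight of a fault with $\sigma(a)=0$ and $\bar a\ne I$. The *class* of $a$ is $\pi(a)=(\sigma(a),\bar a)$. The classes form a group $\Gamma$, written additively, and $|f|$ is the least weight in the class $f$. We identify a syndrome with the set of detectors it flips.

**Definition 1 (Bounded range).** A circuit is *$(\Delta,r,\ell)$-local* if there are a graph $G$ on the locations, of degree at most $\Delta$ (with $\Delta\geq1$), and sets $R_i\ni i$ of at most $r$ locations, with the following properties. Write $R(A)=\bigcup_{i\in A}R_i$.

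1. Distinct nonadjacent locations have disjoint sets $R_i$.
2. The restriction of a null fault to a connected component of its support is null.
3. If $g$ is null and $\bar g=I$, then the phase $\phi_g(a)=\omega(a)\omega(ag)^*$ depends only on the restriction of $a$ to $R(\operatorname{supp}g)$.
4. Each location can flip at most $\ell$ detectors, and each detector can be flipped from at most $\ell$ locations.

Property 4 says that the detectors are sparse. Appendix B verifies properties 1–3, with constant $\Delta$ and $r$, in three settings.

- *Single-layer noise.* Channels act on disjoint, bounded blocks of qubits of an LDPC code before an ideal syndrome measurement. Here $r=1$, and $G$ joins blocks that meet a common check.
- *Bounded depth.* A noisy circuit of bounded depth acts on an LDPC code and ancillas. This includes cluster-state protocols of any length.
- *Twirled rounds.* Any number of bounded-depth rounds are applied, each Pauli-twirled as a whole on the data qubits. Errors still interfere within a round.

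**Noise.** Location $i$ suffers a channel $\rho\mapsto\sum_{a,a'}\chi_i(a,a')\,a\rho a'$.

**Definition 2.** The noise is *$(p,h,\kappa)$-bounded* if, at every location, $\chi_i(a,a)\ge p$ for all $a\ne I$, and
$$\sum_{a\ne I}\chi_i(a,a)\le hp,\qquad \sum_{a\ne a'}\frac{|\chi_i(a,a')|}{p^{(|a|+|a'|)/2}}\le\kappa .$$

The channels may be non-unital and may differ between locations. By *depolarizing noise* we mean that each nonidentity Pauli operator of a location occurs with probability $p$. A rotation $e^{-i\theta Z}$ with $|\theta|\le\sqrt p$, followed by depolarizing noise, is $(p,4,2|\theta|/\sqrt p)$-bounded. At fixed $\kappa$ and small $p$, the coherent part can therefore dominate the error in diamond norm.

**The logical instrument.** For a matrix $X$ indexed by $\mathcal A$, define
$$J[X](f,f')=\sum_{a\in f,\ a'\in f',\ aa'\text{ null}}X(a,a')\,\omega(a)\omega(a')^* .$$
Grouping terms by the common value of $(\sigma,\iota)$ writes this map as a sum of congruences, so it preserves the semidefinite order. With $J=J[\bigotimes_i\chi_i]$, the noisy circuit implements
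$$\rho\mapsto\sum_{f,f'}J(f,f')\,\bar f\rho\bar f'\otimes|\sigma(f)\rangle\langle\sigma(f)| .$$

The diagonal of $J$ is a probability distribution, which we call the *class distribution*. A decoder assigns a logical Pauli correction $c(s)$ to each syndrome. Its logical error probability is the entanglement infidelity
$$p_L=\sum_{f:\ \bar f\ne c(\sigma(f))}J(f,f).$$
We write $p_L^{\rm opt}$ for the minimum over decoders.

Finally, let $\mathcal K_k$ be the set of classes of faults supported inside a connected set of at most $rk$ locations. Put $t=2/p$. Products and exponentials of functions on $\mathcal A$ or $\Gamma$ refer to convolution, and $\delta_f$ is the point mass at $f$.

### B. Main results

Theorems 1 and 2 concern a $(\Delta,r,\ell)$-local circuit with $(p,h,\kappa)$-bounded noise, where
$$p\le\min\Big\{\frac1{4h},\,3^{-\ell}\Big\},\qquad \kappa\le\frac{1}{30(\Delta+2)(27h^2)^r}.\tag{1}$$
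The bound on $\kappa$ does not depend on $n$, $d$ or $p$.

**Theorem 1 (Detector error model for quantum noise).** Assume (1) and $\eta:=n2^{-d}\le1/2$. There is a positive function $Q=\exp\Psi$ on $\Gamma$, with $\Psi$ real, such that:

- (a) $(1-\eta)J\preceq\operatorname{diag}Q\preceq(1+\eta)J$.
- (b) $\sum_{f\notin\mathcal K_k}|\Psi(f)|\,t^{|f|}\le n2^{-k}$ for every $k\ge1$.
- (c) $Q(f+f')\le t^{|f'|}Q(f)$ for all $f,f'$.
- (d) $\lambda(y):=\sum_f(-1)^{|y\cap\sigma(f)|}Q(f)\ge\frac12e^{-3\ell|y|}$ for every set $y$ of detectors.

Part (a) is a relative-precision form of the suppression of logical coherence studied in Refs. [10]. Parts (b)–(d) make the model learnable.

**Theorem 2 (Learnability at small coherence).** Assume (1). There is $C=O(\log(1/p))$, with implied constant depending only on $\Delta,r,\ell,h$, for which the following holds. Let $\tau,\delta\in(0,1/2)$ and $d\ge C\log(n/\tau)$. From $(n/\tau)^C\log(1/\delta)$ independent syndromes, Algorithm 1 computes, in time polynomial in this number, a model
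$$\widehat Q=\mathop{\ast}_f\big((1-q_f)\delta_0+q_f\delta_f\big)$$
with at most $(n/\tau)^C$ real coefficients $q_f$. With probability at least $1-\delta$,
$$(1-\tau)J\preceq\operatorname{diag}\widehat Q\preceq(1+\tau)J .$$

The output has the form of the prior distribution of Ref. [2]. The inequality holds in the completely positive order on instruments. Hence $\widehat Q$ predicts every event to relative error $\tau$, for any logical input (including magic states), recovery and measurement. In particular, this holds for $p_L$ under all decoders at once. The maximum-likelihood decoder of $\widehat Q$ is within a factor $(1+\tau)/(1-\tau)$ of optimal.

**Algorithm 1.**

1. Set $k=\lceil\log_2(24n/\tau)\rceil$ and $K=k+\lceil rk\log_2t\rceil$. Let $\mathcal V$ consist of all subsets of the syndromes of classes in $\mathcal K_K$.
2. For $y\in\mathcal V$, let $\widehat\lambda(y)$ be the mean of $(-1)^{|y\cap s|}$ over the observed syndromes $s$. Abort if any of these means is nonpositive.
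3. For $V\in\mathcal V$ and $f\in\mathcal K_k$, compute
$$\widehat M(V)=2^{-|V|}\sum_{y\subseteq V}(-1)^{|y|}\log\widehat\lambda(y),\qquad \widehat\Psi(f)=\sum_{V\in\mathcal V,\ V\supseteq\sigma(f)}(-1)^{|V\setminus\sigma(f)|}\widehat M(V).$$
4. Output $q_f=(1-e^{-2\widehat\Psi(f)})/2$ for $f\in\mathcal K_k\setminus\{0\}$.

The lower bounds already hold for single-layer noise. Below, $p_L^{\rm MW}$ refers to a fixed minimum-weight matching decoder, defined in Section IV B.

**Theorem 3 (Coherent errors can hide).** Fix $\kappa\in(0,1]$, $\varepsilon\in(0,1)$ and $B>1$. There is a family of CSS LDPC codes, with unbounded distance $d$ and $\Theta(d^2)$ qubits, with the following property. For all sufficiently small $p$ and all sufficiently large $d$ in the family, there are single-layer noise models $\mathcal N_+,\mathcal N_-,\mathcal N_P$ such that:

- (a) $\mathcal N_+$ and $\mathcal N_-$ are $(p,4,\kappa)$-bounded. They apply rotations $e^{\pm i\theta Z}$, with $\theta=\kappa\sqrt p/2$, to a fixed set of qubits, and then depolarize every qubit. They differ only in the signs of the rotations.
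- (b) $\mathcal N_P$ is a product of Pauli channels on disjoint blocks of bounded size.
- (c) The three logical instruments are within diamond distance $p^{(1-\varepsilon)d/2}$ of one another.
- (d) $p_L^{\rm opt}(\mathcal N_+)\ge\max\{p^{d/2},\ B^dp_L^{\rm MW}(\mathcal N_-),\ B^dp_L^{\rm MW}(\mathcal N_P)\}$.

An estimate of $p_L^{\rm opt}$ or $p_L^{\rm MW}$ within a factor less than $B^{d/2}$ distinguishes $\mathcal N_+$ from $\mathcal N_-$. Diamond distance is subadditive over uses. Success with probability $2/3$ therefore needs
$$\Omega\big(p^{-(1-\varepsilon)d/2}\big)\quad\text{shots, and hence}\quad\Omega\big(p_L^{\rm opt}(\mathcal N_+)^{-(1-\varepsilon)}\big).$$
This holds even with adaptive logical inputs and measurements, so almost all of the advantage over direct sampling is lost.

The model $\mathcal N_P$ satisfies the learnability condition of Ref. [2], because two of its elementary faults have total weight below $d$. Thus a local Pauli model can fit the data essentially perfectly and still underestimate $p_L$ by a factor $B^d$.

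**Theorem 4 (Optimal dependence on the degree).** There are absolute constants $h_0$ and $C_0$ with the following property. For every $\kappa\in(0,1]$ there is a family of LDPC codes with unbounded distance $d$ and $\Theta(d^2)$ qubits, divided into locations of at most two qubits with $\Delta\le C_0/\kappa$. For sufficiently small $p$ and large $d$, two $(p,h_0,\kappa)$-bounded single-layer models have instruments within diamond distance $2^{-d}$, while their values of $p_L^{\rm MW}$ differ by a factor of at least $e^{\kappa d/C_0}$.

For single-layer noise with $h=h_0$, Theorem 2 applies up to $\kappa=c/\Delta$ for an absolute constant $c$. Theorem 4 shows that this is optimal up to the constant. This is the sense in which we speak of a threshold.

## III. Learnability of weakly coherent faults

This section proves Theorem 1. Write $\chi_i=D_i+O_i$ for the diagonal and off-diagonal parts. We also regard $D_i$ as a distribution on $\mathcal A_i$, and put $D=\prod_iD_i$.

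A *family* is a collection of disjoint, pairwise nonadjacent, nonempty connected sets. Let $N[A]$ be the union of $A$ and its neighbors. At most $(e\Delta)^{j-1}$ connected sets of size $j$ contain a given vertex [11].

### A. Removing large interference clusters

Expand $J=\sum_AJ[O_A\otimes D_{A^c}]$, where subscripts denote tensor products. Let $J_0$ be the sum over the sets $A$ whose components all have fewer than $d$ locations.

In each term of $J_0$, the components of the null fault $aa'$ are null and have weight below $d$. They are therefore logically trivial, and $J_0$ is diagonal. Define $Q$ by $J_0=\operatorname{diag}Q$.

Let $W=\operatorname{diag}(p^{|a|})$ at one location. Definition 2 gives $\pm O_i\preceq\kappa W$ and $D_i\succeq\frac34W$. Hence $\chi_i\succeq W/2$, and
$$\pm O_i\preceq2\kappa\chi_i,\qquad 0\preceq D_i\preceq(1+2\kappa)\chi_i.\tag{2}$$
Such bounds multiply under tensor products, as one sees by conjugating with $\chi_i^{-1/2}$.

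Inclusion–exclusion over the components of size at least $d$ gives
$$J_0=\sum_{\mathcal C}(-1)^{|\mathcal C|}J\big[O_U\otimes D_{N[U]\setminus U}\otimes\chi_{N[U]^c}\big].$$
Here $\mathcal C$ ranges over families of sets of size at least $d$, and $U$ is the union of $\mathcal C$. The empty family contributes $J$. By (2), $\pm(J_0-J)\preceq(e^S-1)J$, where
$$S=\sum_{C\text{ connected},\,|C|\ge d}\big(2\kappa(1+2\kappa)^\Delta\big)^{|C|}\le n\sum_{j\ge d}8^{-j}\le\eta/2 .$$
This proves (a).

### B. Expansion in the convolution algebra

For functions on $\mathcal A$, set
$$\|u\|=\sum_a|u(a)|\,t^{|a|},$$
and define the norm on $\Gamma$ in the same way. Both norms are submultiplicative. The pushforward $\pi_*$ is a contractive algebra homomorphism.

We use the following form of the standard convergence criterion for polymer models [12]. Appendix A gives the proof.

**Lemma 1.** Let $v_C$, for connected $C$, be elements of a commutative unital Banach algebra with $\|v_C\|\le(15(\Delta+2))^{-|C|}$. Let $Z_A$ be the sum of $\prod_{C\in\mathcal C}v_C$ over all families $\mathcal C$ inside $A$. Then every $Z_A$ is invertible, and
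$$\|Z_AZ_{A\setminus i}^{-1}-1\|\le1/(\Delta+2)\qquad(i\in A).$$
In particular, $Z_A>0$ when the $v_C$ are real numbers.

Fix a total order on $\mathcal A$ that refines the order by weight. For connected $C$ with $|C|<d$, define
$$\mu_C=\sum_{\substack{g\text{ null}\\ \operatorname{supp}g=C}}\ \sum_{\operatorname{supp}a\subseteq R(C)}\chi_{R(C)}(a,ag)\,\phi_g(a)\,\delta_{\min(a,ag)},\qquad \nu_C=\mu_C\prod_{i\in R(C)}D_i^{-1}.$$
Set $\nu_C=0$ for larger $C$. The terms $(a,g)$ and $(ag,g)$ are complex conjugates, so $\mu_C$ is real.

Suppose that a null fault $g$ has components $g_1,g_2,\dots$, supported on sets $C_1,C_2,\dots$ of size below $d$. The regions $R(C_j)$ are disjoint. The identity $\phi_{g_1g_2}(a)=\phi_{g_1}(a)\phi_{g_2}(ag_1)$ and property 3 then give $\phi_g=\prod_j\phi_{g_j}$.

The sum over $a$ therefore factors over these regions and the remaining locations. Replacing $a$ by $ag_j$ does not change its class. Consequently
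$$Q=\pi_*(D\ast Z),\qquad Z=\sum_{\text{families }\mathcal C}\ \prod_{C\in\mathcal C}\nu_C.\tag{3}$$

We assigned each interference term to the lighter of its two faults because
$$|\min(a,ag)|\le(|a|+|ag|)/2 .$$
With this inequality, the bound on $\|\mu_C\|$ factors over locations. Each location in $C$ contributes at most $2\kappa$. Each location in $R(C)\setminus C$ contributes at most $\|D_i\|\le1+2h$.

Since $\|D_i-\delta_I\|_1\le2hp\le1/2$, the Neumann series gives $\|D_i^{-1}-\delta_I\|_1\le4hp$. This function is supported on one location, so $\|D_i^{-1}\|\le1+8h$. Therefore
$$\|\nu_C\|\le\big(\kappa(27h^2)^r\big)^{|C|}\le\big(30(\Delta+2)\big)^{-|C|}.\tag{4}$$

Apply Lemma 1 to $v_C=z^{|C|}\nu_C$ for complex $|z|\le2$. Summing the logarithms of the $n$ successive ratios gives a holomorphic logarithm $\Phi(z)=\sum_{j\ge1}\Phi_jz^j$ of the partition function, with $\|\Phi(z)\|\le n$. Its coefficients are real, and Cauchy's estimate gives $\|\Phi_j\|\le n2^{-j}$.

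To locate the support of $\Phi_j$, replace $z^{|C|}$ by $\prod_{i\in C}z_i$. A monomial whose set of variables is $A$ has the same coefficient in $\log Z$ as in $\log Z_A$.

- If $A$ is disconnected, then $Z_A$ factors and this coefficient vanishes.
- If $A$ is connected, the coefficient is a polynomial in the $\nu_C$ with $C\subseteq A$. It is supported on faults inside the connected set $R(A)$.

Thus $\pi_*\Phi_j$ is supported on $\mathcal K_j$. Now put
$$\Psi=\pi_*\Big(\sum_i\log D_i+\sum_j\Phi_j\Big).$$
Each $\pi_*\log D_i$ is supported on $\mathcal K_1$. Hence $Q=\exp\Psi$, and (b) follows from $\sum_{j>k}n2^{-j}=n2^{-k}$.

### C. Stability under shifts

Let $\alpha_i=|\mathcal A_i|p/2\le1/4$. Split $D_i=F_i\ast D_i'$, where
$$F_i(a)=(1-\alpha_i)\delta_I(a)+p/2,\qquad D_i'(a)=\frac{D_i(a)-p/2}{1-\alpha_i}.$$
Both are distributions with all entries at least $p/2$. Shifting the argument of $F=\prod_iF_i$ or $D'=\prod_iD_i'$ by a fault $e$ therefore changes its value by a factor of at most $t^{|e|}$.

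Fix $a$. The regions of a family are disjoint, so $(D'\ast Z)(a)/D'(a)$ is a scalar partition function with real weights
$$v_C=\sum_e\nu_C(e)\,\frac{D'(ae)}{D'(a)},\qquad |v_C|\le\|\nu_C\| .$$
It is positive by Lemma 1. Hence $D\ast Z$ is the convolution of $F$ with a positive function. It is positive and inherits the shift bound of $F$. Summing over classes gives $Q>0$ and (c).

For (d), apply the character $(-1)^{|y\cap\sigma(a)|}$ to (3). Let $A$ be the set of locations that can flip a detector in $y$, so $|A|\le\ell|y|$. The factor from $D$ is at least $2^{-|A|}$.

The factor from $Z$ is a scalar partition function. Its weights agree with those at $y=\emptyset$ unless $C$ meets $N[A]$. By Lemma 1, deleting $N[A]$ changes either partition function by a factor between $e^{-|A|}$ and $e^{|A|}$. Thus
$$\lambda(y)\ge2^{-|A|}e^{-2|A|}\lambda(\emptyset).$$
Part (a) gives $\lambda(\emptyset)\ge1/2$, which proves (d) and Theorem 1. ∎

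## IV. Sampling complexity bounds

### A. Polynomial upper bound

*Proof of Theorem 2.* Step 3 of the algorithm is a truncated form of the log-moment inversion used for Pauli detector error models [1,13]. We must control the mechanisms that it omits.

We have $K=O(\log(1/p)\log(n/\tau))$. Since $|\mathcal A_i|\le h+1$, the sets $\mathcal K_K$ and $\mathcal V$ can be listed in time $\mathrm{poly}(n)e^{O(K)}$. Choose $C$ so that $d>2rK$. Distinct classes in $\mathcal K_K$ then have distinct syndromes.

*Exact moments.* First run step 3 with $\lambda$ in place of $\widehat\lambda$, and call the results $M$ and $\Psi^*$. Since $\log\lambda(y)=\sum_{f'}(-1)^{|y\cap\sigma(f')|}\Psi(f')$, we get
$$M(V)=\sum_{f':\,\sigma(f')\supseteq V}\Psi(f'),\qquad \Psi^*(f)=\sum_{f'}\Psi(f')\sum_{\substack{V\in\mathcal V\\ \sigma(f)\subseteq V\subseteq\sigma(f')}}(-1)^{|V\setminus\sigma(f)|}.$$

For $f'\in\mathcal K_K$, the inner sum equals $1$ if $f=f'$ and $0$ otherwise. For any other $f'$, the absolute values of the inner sums, added over $f\in\mathcal K_k$, total at most
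$$3^{|\sigma(f')|}\le3^{\ell|f'|}\le t^{|f'|}.$$
Theorem 1(b) therefore gives
$$\sum_{f\in\mathcal K_k}|\Psi^*(f)-\Psi(f)|\,t^{|f|}\le t^{rk}n2^{-K}\le\tau/24 .$$
The part of $\Psi$ outside $\mathcal K_k$ also has norm at most $\tau/24$.

*Sampling error.* Set
$$\zeta=\frac{\tau}{24|\mathcal V|^2t^{rk}},\qquad \lambda_0=\tfrac12e^{-3\ell^2rK}.$$
By Theorem 1(d), $\lambda(y)\ge\lambda_0$ on $\mathcal V$. By Theorem 1(a), the expectation of $\widehat\lambda(y)$ is within $\eta$ of $\lambda(y)$, whatever the logical input.

Both $1/\zeta$ and $1/\lambda_0$ are $e^{O(K)}$. We may therefore enlarge $C$ so that $\eta\le\zeta\lambda_0/4$, which is less than $\tau/100$. By Hoeffding's inequality,
$$O\big(\zeta^{-2}\lambda_0^{-2}\log(2|\mathcal V|/\delta)\big)$$
shots give $|\widehat\lambda(y)-\lambda(y)|\le\zeta\lambda_0/2$ for all $y\in\mathcal V$, with probability at least $1-\delta$.

On this event each $\widehat M(V)$ has error at most $\zeta$. Each $\widehat\Psi(f)$ is then within $|\mathcal V|\zeta$ of $\Psi^*(f)$, which contributes at most $\tau/24$ in norm. Extend $\widehat\Psi$ by zero. Adding the three errors gives $\|\widehat\Psi-\Psi\|\le\tau/8$.

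*Relative precision.* Theorem 1(c) implies $|(Q\ast u)(f)|\le\|u\|Q(f)$ for every $u$. Since $\exp\widehat\Psi=Q\ast\exp(\widehat\Psi-\Psi)$,
$$|(\exp\widehat\Psi)(f)-Q(f)|\le(e^{\tau/8}-1)Q(f)\le\tfrac\tau7Q(f).$$
With Theorem 1(a), this places $\operatorname{diag}\exp\widehat\Psi$ between $(1-\tau/6)J$ and $(1+\tau/6)J$. Dividing by its trace gives the claimed bounds. The normalized function is $\widehat Q$, because
$$\exp\big(x(\delta_f-\delta_0)\big)=\tfrac12(1+e^{-2x})\delta_0+\tfrac12(1-e^{-2x})\delta_f .\qquad∎$$

### B. Hiding rotation signs in a classical code

Let $q=2^b$ and let $d$ be even. Take a sparse binary matrix $H=(H_1|\cdots|H_d)$ with $m$ rows and blocks of $b$ columns. Suppose every nonzero vector in $\ker H$ has at least $d_0$ nonzero blocks, where $d_0\le d/2$.

**The code.** Start with the $d\times d$ toric code and make three changes.

1. Label the qubits of one straight logical $Z$ loop by $(i,0)$, for $1\le i\le d$. For each $i$ and each nonzero $u\in\mathbb F_2^b$, add a qubit $(i,u)$ in the state $|0\rangle$. The $q$ qubits with index $i$ form *site* $i$.
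2. Add $m$ *flag* qubits in the state $|+\rangle$.
3. Apply CNOT gates to each $(i,u)$ with $u\ne0$, controlled by $(i,0)$ and by every flag in the support of $H_iu$.

Each qubit takes part in a bounded number of these commuting gates, so the result is a CSS LDPC code.

We work in the frame where the CNOT gates are undone. There the physical operator $Z_{i,u}$ acts on code states as $Z_{i,0}Z_{\rm flags}^{H_iu}$. Errors on site $i$ affect only the toric qubit $(i,0)$, and errors on flags affect no toric qubit. The distance is therefore $d$.

The decoder MW applies minimum-weight matching to the toric checks and ignores the other checks. If it fails, then some self-avoiding primal or dual cycle of length $j\ge d$ has at least $j/2$ faulty edges [14]. There are at most $3d^23^j$ such cycles. For independent toric errors of probability at most $x\le1/144$, a union bound gives
$$p_L^{\rm MW}\le6d^2(36x)^{d/2}.\tag{5}$$

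**The noise.** Let $q\theta\le1/2$. For $s\in(\mathbb F_2^b)^d$, the model $\mathcal N_s$ applies
$$\exp\Big(-\mathrm i\vartheta_i\sum_u(-1)^{u\cdot s_i}Z_{i,u}\Big)$$
at each site, followed by Pauli noise that does not depend on $s$. In Theorem 3, $\vartheta_i=\theta$. In Theorem 4, the $\vartheta_i$ are independent and uniform in $\{\pm\theta\}$.

When the flags have computational basis value $y$, this rotation acts as
$$\exp\big(-\mathrm iq\vartheta_i\,\mathbf 1[H_i^Ty=s_i]\,Z_{i,0}\big).\tag{6}$$
Call site $i$ *active* if $H_i^Ty=s_i$. Any $d_0-1$ sites are active independently with probability $1/q$, for every $s$. This is the usual limited independence of a dual code. For $s=0$, however, all sites are active together with probability at least $2^{-m}$.

**Lemma 2.** Replacing the rotations by suitable independent Pauli channels on the sites gives a model $\mathcal N_P$ with these properties.

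1. Its instrument is within diamond distance $e^{2d}(q\theta)^{2d_0}$ of that of every $\mathcal N_s$.
2. Its class distribution is the average over uniform $s$ of those of the $\mathcal N_s$.
3. The channel at site $i$ applies $Z$ to the toric qubit $(i,0)$ with probability $\sin^2(q\theta)/q$, and otherwise leaves that qubit unchanged.

*Proof.* The final Pauli noise is a fixed post-processing of the instrument, so we omit it.

For a pattern $a$ of $Z$ errors on the sites, let $F_i(a)$ be its parity at site $i$. Let $u_i(a)$ be the sum of the labels of its qubits at that site. The pattern acts on code states as $Z_{\rm loop}^{F(a)}Z_{\rm flags}^{Hu(a)}$. The process matrix of the rotations satisfies
$$\chi^s(a,a')=(-1)^{s\cdot u(a+a')}\chi^0(a,a'),\qquad|\chi^0(a,a')|\le\theta^{\operatorname{wt}a+\operatorname{wt}a'},$$
where $\operatorname{wt}$ counts qubits.

Put $g=a+a'$. The pair $(a,a')$ survives syndrome measurement only if $Hu(g)=0$ and $F(g)$ is all zeros or all ones.

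Keep the pairs with $F(g)=0$ and $u(g)=0$. These terms do not depend on $s$, and the conditions hold site by site. They define a product of Pauli channels, since the weights at each site are nonnegative by complete positivity and sum to one by trace preservation. This is $\mathcal N_P$.

Every other surviving pair has $\operatorname{wt}g\ge2d_0$. Either all $d$ sites have odd parity, or at least $d_0$ sites have positive even weight. These pairs contribute a total diamond norm of at most
$$(q\theta)^{2d_0}\sum_{a,a'}q^{-\operatorname{wt}a-\operatorname{wt}a'}=(q\theta)^{2d_0}(1+1/q)^{2qd}\le e^{2d}(q\theta)^{2d_0}.$$

Averaging over $s$ removes the pairs with $u(g)\ne0$. Pairs with $F(g)\ne0$ lie off the diagonal of $J$. This proves the second claim. The third follows from (6), because for uniform $s$ the sites are active independently with probability $1/q$. ∎

### C. Exponential lower bound

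We use the fact that LDPC codes approach the Gilbert–Varshamov bound [15, Theorem 2.14]. Let $h_q$ be the $q$-ary entropy function, let $0<\xi<1-1/q$, and let $\gamma\in(h_q(\xi),1)$ be rational. For infinitely many even $d$, there is a $\gamma d\times d$ matrix over $\mathbb F_q$ whose kernel has distance at least $\xi d$ and whose row and column weights are bounded independently of $d$.

*Proof of Theorem 3.* We may assume that $\varepsilon$ is rational. Put
$$\beta=\varepsilon/10,\qquad\xi=\tfrac12-4\beta,\qquad\gamma=\tfrac12-3\beta .$$
Choose $b>1/\beta$ so large that $q^\beta\kappa\ge96B$. Then $h_q(\xi)\le\xi+1/b<\gamma$. Writing the matrix above over $\mathbb F_2$ gives $H$ with $m=\gamma bd$ and $d_0=\lceil\xi d\rceil$.

Take $\theta=\kappa\sqrt p/2$, and let the Pauli noise depolarize every qubit. Set $\mathcal N_+=\mathcal N_0$. By Lemma 2, some $s$ has $p_L^{\rm MW}(\mathcal N_s)\le p_L^{\rm MW}(\mathcal N_P)$, and we call that model $\mathcal N_-$. Parts (a) and (b) hold by construction.

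Lemma 2 bounds the pairwise diamond distances by
$$2e^{2d}q^dp^{\xi d}=2(e^2qp^\beta)^d\,p^{(1-\varepsilon)d/2}.$$
This proves (c) for small $p$.

Under $\mathcal N_P$, the toric errors are independent and have probability at most $q\theta^2+3qp\le4qp$. By (5),
$$p_L^{\rm MW}(\mathcal N_-)\le p_L^{\rm MW}(\mathcal N_P)\le6d^2\big(12\sqrt{qp}\big)^d.\tag{7}$$

It remains to bound $p_L^{\rm opt}(\mathcal N_+)$ from below. Revealing the depolarizing errors can only help the decoder, so we consider the rotations alone.

Put $\varphi=q\theta$, and fix a set $F$ of $d/2$ sites. By (6), the amplitude of the class $Z_{\rm loop}^FZ_{\rm flags}^v$ is
$$(-\mathrm i\sin\varphi)^{d/2}\,2^{-m}\sum_{y:\ H_i^Ty=0\ \forall i\in F}(-1)^{v\cdot y}\prod_{i\notin F}\cos\big(\varphi\,\mathbf 1[H_i^Ty=0]\big).$$
Let $H_F$ be the submatrix formed by the blocks in $F$. If $v\in\operatorname{im}H_F$, every term of the sum is positive. The term $y=0$ alone shows that the class has probability at least
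$$4^{-m}(\sin\varphi\cos\varphi)^d\ge4^{-m}(\varphi/2)^d .$$

The same holds for the complement $F^c$. Any $d_0-1$ blocks of $H$ have independent columns, so
$$\dim(\operatorname{im}H_F\cap\operatorname{im}H_{F^c})\ge2b(d_0-1)-m .$$
For each $v$ in this intersection, the classes $(F,v)$ and $(F^c,v)$ have the same syndrome and differ by a logical operator. Every decoder fails on at least one of them. Hence
$$p_L^{\rm opt}(\mathcal N_+)\ge q^{2d_0-2}\,8^{-m}(q\theta/2)^d\ge q^{-2}\Big(\frac{q^\beta\kappa}{4}\sqrt{qp}\Big)^d\ge q^{-2}\big(24B\sqrt{qp}\big)^d .$$
Comparison with (7) proves (d) for large $d$. ∎

## Discussion

Below a constant level of coherence, and under the locality and rate assumptions above, syndrome-based learning needs no Pauli assumption. It suffices to fit signed mechanisms of logarithmic size. At larger coherence, agreement between a Pauli model and the syndrome data does not in general justify the model's prediction for $p_L$.

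The results have several limits. The constants are far from practical values, and the exponent in Theorem 2 grows with $\log(1/p)$. We construct the model efficiently, but we do not give an efficient way to evaluate $p_L$ from it. The hard codes are built for the purpose and are not geometrically local.

Two cases seem the most useful to settle next. One is the surface code with a good decoder at large coherence. The other is a long memory experiment without twirling. There an interference phase can depend on faults from the whole earlier history, so the range $r$ is unbounded and Theorem 2 gives no constant threshold. Physical non-Clifford gates also remain open.

## Appendix A. Proof of Lemma 1

We follow Dobrushin's induction on $|A|$ [12]. Separating the member of a family that contains $i$ gives
$$Z_AZ_{A\setminus i}^{-1}-1=\sum_{C:\ i\in C\subseteq A}v_C\,Z_{A\setminus N[C]}\,Z_{A\setminus i}^{-1}.$$
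The ratio on the right telescopes into at most $(\Delta+1)|C|$ inverses of ratios covered by the induction hypothesis. Each inverse has norm at most $1+1/(\Delta+1)$, so their product has norm at most $e^{|C|}$.

With $x=1/(15(\Delta+2))$, the right side therefore has norm at most
$$\sum_{j\ge1}(e\Delta)^{j-1}(ex)^j\le2ex\le\frac1{\Delta+2}.$$
In particular, $Z_A$ is invertible. ∎

## Appendix B. Circuits of bounded range

**Bounded depth and single-layer noise.** Conjugate every fault back to the input, so that
$$V_a=U\tilde a_n\cdots\tilde a_1V_{\rm in}.$$
Here $V_{\rm in}$ encodes the input and appends the ancillas, and $U$ is the ideal Clifford unitary. Each $\tilde a_i$ is supported on a bounded set $B_i$ of input qubits.

Put $R_i=\{j:B_j\cap B_i\ne\emptyset\}$. Join $i$ and $j$ if $R_i$ and $R_j$ intersect, or if $B_i$ and $B_j$ meet a common input stabilizer generator. The degree is bounded, and property 1 holds. For single-layer noise, $R_i=\{i\}$.

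A fault $g$ is null exactly when $\prod_i\tilde g_i$ commutes with all input generators. Each generator meets at most one component of $g$, which gives property 2.

For property 3, write each factor of $V_{ag}$ as $\tilde a_i\tilde g_i$ times a phase. This phase is trivial outside $\operatorname{supp}g$. Moving the $\tilde g_i$ to the right produces signs that depend only on $a$ restricted to $R(\operatorname{supp}g)$. Their product acts on $V_{\rm in}$ as a scalar independent of $a$.

**Twirled rounds.** Round $j$ applies a bounded-depth Clifford unitary $U_j$ to the data and to fresh ancillas. Precede it by an independent uniform Pauli operator $x_j$ on the data, and follow it by $U_jx_jU_j^\dagger$. We take these twirling gates to be ideal, and we purify each $x_j$ in the discarded register.

Let $\tilde a^{(j)}$ be the product of the faults of round $j$, conjugated back to the start of that round. The twirled round equals $\pm U_j\tilde a^{(j)}$, where the sign records whether $x_j$ commutes with $\tilde a^{(j)}$. The purifying register therefore stores the data part of $\tilde a^{(j)}$ in its Fourier basis.

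It follows that $g$ is null exactly when every $\tilde g^{(j)}$ is trivial on the data and fixes the fresh ancillas up to a phase. These are single-qubit conditions. The preceding argument now applies within each round, with constants independent of the number of rounds.

## Appendix C. Proof of Theorem 4

**Construction.** Set $A=10^7$, $c=1/(8(A+5))$ and $w=\lceil40/(c\kappa)\rceil$. Gallager [16] showed that binary parity-check matrices with column weight $3$ and any fixed row weight $w>3$ can have linear distance. Use such a matrix in Section IV B, with $q=2$, $m=3d/w$ and $d_0=\Omega_w(d)$.

Each site is one location, and every other qubit is its own location. Then $\Delta\le3w+8$.

Let $\theta^2=\kappa p/4$, with independent uniform signs $\vartheta_i=\pm\theta$. The Pauli noise applies $Z_{i,0}$ with probability $Ap$ at each site, and then depolarizes every location.

Averaging over the sign of $\vartheta_i$ leaves four off-diagonal entries of $\chi_i$, each of modulus at most $\theta^2$. The noise is therefore $(p,A+16,\kappa)$-bounded. By Lemma 2, any two models $\mathcal N_s$ have instruments within distance $2e^{2d}p^{d_0}$, which is at most $2^{-d}$ for small $p$.

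**Reduction to independent errors.** Let $P_x$ be the law of the toric errors under the Pauli noise together with an extra $Z$ flip of probability $x$ at every site. Put $x_1=\sin^22\theta$, which lies in $[\kappa p/2,\kappa p]$.

The decoder ignores the flags, so we may treat $y$ in (6) as uniformly random. The value $y=0$ and Lemma 2 give
$$p_L^{\rm MW}(\mathcal N_0)\ge2^{-m}P_{x_1}(\text{fail}),\qquad\min_sp_L^{\rm MW}(\mathcal N_s)\le P_{x_1/2}(\text{fail}).\tag{8}$$

At a toric qubit of the loop, $X$ and $Y$ each have probability $4p$, whatever the value of $x$. For $x\le x_1$, the probability of $Z$ is at most $(A+5)p$. For small $p$, passing from $x_1/2$ to $x_1$ moves between $\kappa p/8$ and $\kappa p/2$ of probability from $I$ to $Z$.

Let $N_Z$ count the qubits of the loop whose error is exactly $Z$. Then, pointwise,
$$P_{x_1}\ge(1+c\kappa)^{N_Z}(1-\kappa p)^d\,P_{x_1/2}.\tag{9}$$

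**Most failures have $N_Z\ge d/4$.** Reveal all errors except the flips of rate $Ap$, and compare two complementary halves of the loop. This gives
$$P_{x_1/2}(\text{fail})\ge\big(Ap(1-Ap)\big)^{d/2}\ge(Ap/2)^{d/2}.$$

Now repeat the count behind (5). Mark each edge of a cycle as unused, as a $Z$ error on the loop, or as another error. Errors of the last kind have probability at most $8p$, and those of the second kind have probability at most $A\cdot8p$. Thus
$$P_{x_1/2}(\text{fail},\,N_Z<d/4)\le\sum_{j\ge d}3d^2\,9^j(8p)^{j/2}A^{d/4}\le6d^2\big(648\sqrt A\,p\big)^{d/2}.$$
Since $648\sqrt A<A/4$, this is at most half of $P_{x_1/2}(\text{fail})$ for large $d$.

Combining this with (8) and (9) gives
$$\frac{p_L^{\rm MW}(\mathcal N_0)}{\min_sp_L^{\rm MW}(\mathcal N_s)}\ge\tfrac12\,2^{-3d/w}(1+c\kappa)^{d/4}(1-\kappa p)^d\ge e^{c\kappa d/10}$$
for sufficiently small $p$ and large $d$. ∎
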